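# Kernel PAC-Bayes from a Single Orthant Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

The *kernel PAC-Bayes theorem* of Bernstein, Farhang and Yue bounds the risk of two kernel interpolators. One fits the binary labels, and the other fits the centre-of-mass labels of a Gaussian process posterior. This paper gives a short, self-contained proof of both bounds. A counting argument controls one integral over the orthant of correctly signed labels. Restricting this integral to a cube gives the first bound by a reflection, with no convex geometry. Keeping the whole orthant gives the second, where the geometry reduces to adding lengths of intervals. Both bounds come out sharper than the originals.

## 1. Introduction

Why should a function that fits its training labels exactly also classify new inputs well? Bernstein et al. (2021, Theorem 1) gave an answer for kernel interpolation. Their proof views the interpolator as the mean of an ensemble and then imports two theorems: a PAC-Bayes bound for the ensemble, and a weighted Grünbaum inequality for its mean. This paper proves their result directly, without assuming either theorem.

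### 1.1 The Two Risk Bounds

Fix a measurable positive semidefinite kernel $k$ on a space $\mathcal X$, a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ and $\delta\in(0,1)$. Draw a sample $S=(X,Y)$ of $n$ iid examples $(x_i,y_i)$ from $\mathcal D$. As the theorem presupposes, the Gram matrix $K:=K_{XX}$ is taken to be invertible. Its determinant is written $|K|$.

A label vector $\Upsilon\in\mathbb R^n$ has **interpolator** and **risk**
$$f_\Upsilon(x):=K_{xX}K^{-1}\Upsilon,\qquad \varepsilon_\Upsilon:=\mathbb P_{(x,y)\sim\mathcal D}\,[\,y f_\Upsilon(x)\le0\,],$$
where $K_{xX}$ is the row vector with entries $k(x,x_i)$. A zero output counts as a mistake, so the results cover every tie-breaking rule.

Let $p$ be the density of $\mathcal N(0,K)$, and let $O:=\{\Upsilon: y_i\Upsilon_i>0\text{ for all }i\}$ be the **label orthant**. Its probability and centre-of-mass are
$$P_Y:=\int_O p(\Upsilon)\,\mathrm d\Upsilon,\qquad Y_{\rm com}:=\frac1{P_Y}\int_O\Upsilon\,p(\Upsilon)\,\mathrm d\Upsilon .$$
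With the abbreviations
$$\tau:=\tfrac1n|K|^{1/n}\operatorname{tr}K^{-1},\qquad \rho:=\tfrac1n|K|^{1/n}\,Y^TK^{-1}Y,$$
the complexity measure of Bernstein et al. is
$$\mathcal A:=n\left[\log2-\tfrac12+\left(\tfrac12-\tfrac1\pi\right)\tau+\tfrac1\pi\rho\right].$$
Put $h(t):=1-\mathrm e^{-t}$. Their theorem says that, for $n\ge2$, each of the following holds with probability at least $1-\delta$:
$$\varepsilon_Y\le \mathrm e\cdot h\!\left(\frac{\mathcal A+\log(2n/\delta)}{n-1}\right),\qquad
\varepsilon_{Y_{\rm com}}\le \mathrm e\cdot h\!\left(\frac{\log(1/P_Y)+\log(2n/\delta)}{n-1}\right).\tag{1}$$

### 1.2 Functions vs. Labels

The original proof moves between three spaces. Its PAC-Bayes lemma concerns distributions over functions, its geometric lemma concerns finite-dimensional weights, and its KL divergences are computed over training labels. Yet (1) depends only on label vectors. The proof below uses only finite Gaussian vectors, so it needs no prior over functions and no feature map.

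### 1.3 Symmetry vs. Convexity

For the first bound, Bernstein et al. draw independent half-normal labels. That distribution is skewed, which is why Grünbaum's inequality is needed to control its mean. The skew is avoidable. A cube in the corner of $O$ is also centred on a multiple of $Y$, and it is symmetric. Symmetry lowers the factor $\mathrm e$ to $2$, while the change of distribution raises the complexity by a factor of at most $4/3$. Since $2\cdot\frac43<\mathrm e$, the easier argument gives the better bound.

### 1.4 Contributions

On the statistical side:

- **§3** replaces the PAC-Bayes theorem with one integral inequality over $O$, proved by counting.

From that inequality:

- **§4.1** bounds $\varepsilon_Y$ by reflecting a cube.
- **§4.2** bounds $\varepsilon_{Y_{\rm com}}$. The halfspace estimate used here is classical, and is proved in full by joining two known short arguments.
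- **§5** recovers (1), with $n$ in place of $n-1$, without the $\log 2n$ term, and with a smaller leading constant in the first bound.

## 2. Related Work

**Kernel PAC-Bayes.** The theorem is due to Bernstein et al. (2021), as is the idea of comparing an interpolator with noisy interpolators of random labels. Bernstein (2022, Theorem 9.1) follows the same route. No other proof is known to the present author.

**Shadow samples.** Risk bounds in terms of the prior mass of consistent classifiers go back to McAllester (1998). Removing the logarithmic term by Markov's and Jensen's inequalities is standard (Catoni, 2007). Catoni (2004) uses exchangeable priors with a shadow sample of arbitrary size. Lemma 1 adapts these ideas to Gaussian labels with zero training error.

**Symmetric ensembles.** Herbrich and Graepel (2000) bound the risk of a linear classifier by surrounding it with a ball inside version space. Langford and Shawe-Taylor (2002) use Gaussian perturbations for a similar purpose. The reflection in Lemma 2 is borrowed from this line of work. What is added here is the cube in label space and its comparison with $\mathcal A$.

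**Halfspaces through the mean.** The constant $1/\mathrm e$ comes from Grünbaum (1960), and for log-concave densities from Caplin and Nalebuff (1991). The first step in the proof of Lemma 3 is the level-set proof of Prékopa's (1973) theorem, following Brascamp and Lieb (1976). The second step is the Jensen argument of Fradelizi et al. (2025). No novelty is claimed for that lemma.

## 3. Theory of the Label Orthant

> *If a guess is often wrong, how likely is it to be right $n$ times running?*

This section proves the only statement in which the training sample is random.

Let $\sigma(x)^2:=k(x,x)-K_{xX}K^{-1}K_{xX}^T$, and let $\eta\sim\mathcal N(0,1)$ be independent of everything else. Define the **noisy margin** and the **noisy accuracy** of a label vector $\Upsilon$ by
$$T:=y\,\big(f_\Upsilon(x)+\sigma(x)\eta\big),\qquad a(\Upsilon):=\mathbb P_{(x,y)\sim\mathcal D,\;\eta}\,[\,T>0\,].$$

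**Lemma 1 (Orthant inequality).** *With probability at least $1-\delta$ over $S$,*
$$\int_O\frac{p(\Upsilon)}{a(\Upsilon)^n}\,\mathrm d\Upsilon\le\frac1\delta.\tag{2}$$

*Proof.* Extend $S$ to $N>n$ iid examples. Given these, draw a centred Gaussian vector $g\in\mathbb R^N$ with covariances $k(x_i,x_j)$. Let $J:=\{i:y_ig_i>0\}$ and $\theta:=\#J/N$, and let $C$ be the event $\{1,\dots,n\}\subseteq J$.

The law of $J$ is invariant under permutations of the indices. So, given its size, $J$ is a uniformly random subset, and
$$\mathbb P[C\mid\theta]=\binom{\theta N}{n}\Big/\binom Nn\le\theta^n .$$
Hence $\mathbb E[\mathbb I_C\,\theta^{-n}]\le1$, where the integrand is read as zero outside $C$.

Put $\Upsilon:=(g_1,\dots,g_n)$, so that $C=\{\Upsilon\in O\}$. Given all $N$ examples, $\Upsilon$ has density $p$, which depends only on $S$. The extra examples therefore still have law $\mathcal D$ given $(S,\Upsilon)$. Given all examples and $\Upsilon$, Gaussian conditioning yields $g_j\sim\mathcal N(f_\Upsilon(x_j),\sigma(x_j)^2)$ for $j>n$. Thus $\mathbb P[j\in J\mid S,\Upsilon]=a(\Upsilon)$ for $j>n$, and
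$$\mathbb E[\theta\mid S,\Upsilon]\le a(\Upsilon)+n/N.$$
By Jensen's inequality for the convex decreasing function $t^{-n}$,
$$\mathbb E_S\int_O\frac{p(\Upsilon)}{(a(\Upsilon)+n/N)^n}\,\mathrm d\Upsilon\le\mathbb E[\mathbb I_C\,\theta^{-n}]\le1 .$$
Let $N\to\infty$ by monotone convergence, and apply Markov's inequality. ∎

## 4. Cubes, Orthants and Their Centres

This section fixes the sample and extracts two risk bounds from (2). Both use the following instance of Fubini's theorem. For random labels $\Upsilon$ drawn independently of the test example,
$$1-\mathbb E\,a(\Upsilon)=\mathbb E_{(x,y)\sim\mathcal D}\;\mathbb P_{\Upsilon,\eta}[\,T\le0\,].\tag{3}$$

### 4.1 A Cube for the Binary Labels

Define the **cube complexity**
$$\mathcal B:=\frac n2\log\left(\frac{\pi\mathrm e}{6}(\tau+3\rho)\right).$$

**Lemma 2 (Cube bound).** *If (2) holds, then*
$$\varepsilon_Y\le2\,h\!\left(\frac{\mathcal B+\log(1/\delta)}{n}\right).$$

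*Proof.* Draw $\Upsilon$ uniformly from the cube $\{0<y_i\Upsilon_i<\ell\text{ for all }i\}\subset O$, where $\ell^2:=12|K|^{1/n}/(\tau+3\rho)$.

The reflection $(\Upsilon,\eta)\mapsto(\ell Y-\Upsilon,-\eta)$ preserves the joint law and sends $T$ to $\ell\,yf_Y(x)-T$. If $yf_Y(x)\le0$, these two margins cannot both be positive, so $\mathbb P[T\le0]\ge\frac12$. By (3),
$$\mathbb E\,a(\Upsilon)\le1-\varepsilon_Y/2 .$$

The vector $\Upsilon$ has mean $\ell Y/2$ and covariance $\ell^2I/12$. Therefore
$$\mathbb E[\Upsilon^TK^{-1}\Upsilon]=\tfrac{\ell^2}{12}\left(\operatorname{tr}K^{-1}+3\,Y^TK^{-1}Y\right)=n,$$
and so
$$\mathbb E\log\big(\ell^np(\Upsilon)\big)=\frac n2\log\frac{\ell^2}{2\pi\mathrm e\,|K|^{1/n}}=-\mathcal B .$$
Restrict the integral in (2) to the cube, and apply Jensen's inequality to the logarithm twice:
$$\log\frac1\delta\;\ge\;\log\mathbb E\,\frac{\ell^np(\Upsilon)}{a(\Upsilon)^n}\;\ge\;-\mathcal B-n\,\mathbb E\log a(\Upsilon)\;\ge\;-\mathcal B-n\log\left(1-\frac{\varepsilon_Y}2\right).$$
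This rearranges to the claim. ∎

### 4.2 The Whole Orthant for the Centre-of-Mass

A Gaussian restricted to $O$ has no centre of symmetry. The next estimate takes the place of the reflection.

**Lemma 3 (Mass below the mean).** *Let $W$ be a nondegenerate Gaussian vector conditioned on a non-empty open convex set. For any vector $v$, the variable $T=v^TW$ satisfies $\mathbb P[T\le\mathbb ET]\ge1/\mathrm e$.*

*Proof.* The case $v=0$ is trivial. Otherwise, let $q$ be the density of $W$, and write
$$G(t):=\mathbb P[T\le t]=\int q(w)\,\mathbb I[v^Tw\le t]\,\mathrm dw .$$

*Step 1: $G$ is log-concave.* The integrand is log-concave in $(t,w)$, so it suffices to show that integrating out one coordinate of $w$ preserves log-concavity. A bound $q(w)\le c_1\mathrm e^{-c_2\|w\|^2}$ keeps all suprema and integrals finite at every stage.

Write the current integrand as $F(u,s)$, where $s\in\mathbb R$ is the coordinate to be removed, and set $H(u):=\int F(u,s)\,\mathrm ds$. Take $\lambda\in(0,1)$ and points $u_0,u_1$ at which $H>0$. Put
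$$u_\lambda:=(1-\lambda)u_0+\lambda u_1,\qquad M_j:=\sup_sF(u_j,s)\ \ (j=0,1),\qquad M_\lambda:=M_0^{1-\lambda}M_1^\lambda .$$
For $r\in(0,1)$ and $j\in\{0,\lambda,1\}$, let $I_j(r):=\{s:F(u_j,s)>rM_j\}$. The sets $I_0(r)$ and $I_1(r)$ are non-empty. By log-concavity, all three sets are intervals and $I_\lambda(r)\supseteq(1-\lambda)I_0(r)+\lambda I_1(r)$. Hence
$$\operatorname{length}I_\lambda(r)\ge(1-\lambda)\operatorname{length}I_0(r)+\lambda\operatorname{length}I_1(r).$$
Now $\int_0^1\operatorname{length}I_j(r)\,\mathrm dr\le H(u_j)/M_j$, with equality for $j=0,1$. Integrating over $r$ and applying the AM–GM inequality gives
$$\frac{H(u_\lambda)}{M_\lambda}\ge(1-\lambda)\frac{H(u_0)}{M_0}+\lambda\frac{H(u_1)}{M_1}\ge\frac{H(u_0)^{1-\lambda}H(u_1)^\lambda}{M_\lambda}.$$
So $H$ is log-concave.

*Step 2: averaging.* The variable $T$ is integrable and has a density, so $G(T)$ is uniform on $(0,1)$. Jensen's inequality on the interval $\{G>0\}$ gives
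$$\log G(\mathbb ET)\ge\mathbb E\log G(T)=\int_0^1\log r\,\mathrm dr=-1 .\qquad∎$$

**Lemma 4 (Centre-of-mass bound).** *If (2) holds, then*
$$\varepsilon_{Y_{\rm com}}\le\mathrm e\left[1-(\delta P_Y)^{1/n}\right].$$

*Proof.* Draw $\Upsilon$ with density $p/P_Y$ on $O$. Then $(\Upsilon,\eta)$ is a nondegenerate Gaussian conditioned on $O\times\mathbb R$. At a fixed test example, $T$ is a linear function of this vector with mean $yf_{Y_{\rm com}}(x)$. If that mean is at most zero, then $\mathbb P[T\le0]\ge1/\mathrm e$ by Lemma 3. So (3) gives $\mathbb E\,a(\Upsilon)\le1-\varepsilon_{Y_{\rm com}}/\mathrm e$. By (2) and Jensen's inequality,
$$1/\delta\ge P_Y\,\mathbb E[a(\Upsilon)^{-n}]\ge P_Y\,(1-\varepsilon_{Y_{\rm com}}/\mathrm e)^{-n}.\qquad∎$$

## 5. Kernel PAC-Bayes

This section compares $\mathcal B$ with $\mathcal A$, which completes the proof.

> **Theorem 1 (Kernel PAC-Bayes, sharpened).** *With probability at least $1-\delta$ over the sample, the following hold simultaneously:*
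> $$\varepsilon_Y\le2\,h\!\left(\frac{\mathcal B+\log(1/\delta)}n\right)\le\frac83\,h\!\left(\frac{\mathcal A+\log(1/\delta)}n\right),$$
> $$\varepsilon_{Y_{\rm com}}\le\mathrm e\cdot h\!\left(\frac{\log(1/P_Y)+\log(1/\delta)}n\right).$$
> *In particular, for $n\ge2$, both bounds in (1) hold.*

*Proof.* Lemmas 1, 2 and 4 give the first inequality of each line. It remains to compare the complexities.

The AM–GM inequality for the eigenvalues of $K^{-1}$ gives $\tau\ge1$. Use $\log(\mathrm ez)\le z$ with $z=\frac\pi{12}(\tau+3\rho)$, round the constants up, and then use $\tau\ge1$:
$$\frac{\mathcal B}n\le\frac{\log2}2+\frac\pi{24}\tau+\frac\pi8\rho\le0.35+0.14\,\tau+0.40\,\rho\le0.25+0.24\,\tau+0.40\,\rho .$$
Rounding down gives $\mathcal A/n\ge0.19+0.18\,\tau+0.31\,\rho$. Hence $\mathcal A>0$ and $\mathcal B\le\frac43\mathcal A$.

The function $h$ is increasing and concave with $h(0)=0$, so $h(\frac43t)\le\frac43h(t)$ for $t\ge0$. Taking $t=(\mathcal A+\log(1/\delta))/n$ proves the remaining inequality. Finally, (1) follows because $\frac83<\mathrm e$, and because adding $\log2n$ to a numerator and replacing $n$ by $n-1$ only increase the bounds. ∎

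Three comments follow.

First, the proof assumes only Gaussian conditioning, basic integration theory, and the inequalities of Jensen, Markov and AM–GM. The bound on $\varepsilon_Y$, which concerns the interpolator used in practice, does not depend on §4.2.

Second, the cube gives a visible gain. Since $\tau\ge1$ and $\rho\ge0$, the first bound in (1) is never below $\mathrm e(1-\mathrm e^{1/\pi}/2)\approx0.85$. It therefore cannot certify better-than-chance prediction. The cube bound reads
$$\varepsilon_Y\le2\left[1-\delta^{1/n}\sqrt{\frac{6}{\pi\mathrm e\,(\tau+3\rho)}}\;\right],$$
and it can. For example, take uniform inputs on $[0,1]$, constant labels and $k(x,x')=1+\mathbb I[x=x']$. Then $K=I+\mathbf 1\mathbf 1^T$ almost surely, so $\tau\to1$ and $\rho\to0$ as $n\to\infty$. The cube bound tends to about $0.32$.

Third, suppose that $K$ is singular with positive probability. Multiplying $\mathbb I_C$ by the indicator of invertibility in Lemma 1 leaves the proof intact. The conclusion is then that, with probability at least $1-\delta$, the bounds hold whenever the interpolators are defined.

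## 6. Discussion and Future Work

The two halves of the theorem simplify to different degrees. For the binary labels, log-concavity disappears from the argument altogether. For the centre-of-mass labels, the general PAC-Bayes theorem, the KL divergence and the prior over functions disappear, but the $1/\mathrm e$ estimate remains as Lemma 3.

Could symmetry replace that lemma too? By the argument of Lemma 2, it would suffice to find a distribution on $O$ that is symmetric about a positive multiple of $Y_{\rm com}$ and has KL divergence at most $\frac{\mathrm e}2\log(1/P_Y)$ from $\mathcal N(0,K)$. This paper does not settle whether one always exists.

## 7. Conclusion

Both kernel PAC-Bayes bounds follow from one inequality on the label orthant, and that inequality follows from counting subsets. Integrating over a cube controls the usual kernel interpolator. Integrating over the whole orthant controls the centre-of-mass interpolator.
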